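\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[top=2cm, bottom=3cm, left=2.5cm, right=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{definition}{Definition}[section]

\newcommand{\CC}{\mathbb{C}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\tp}{\widetilde{p}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\red}{red}

\title{A classification of circulant matrices that have bounded QTT ranks together with their inverses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
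\maketitle

\begin{abstract}
This paper determines which complex circulant matrices of order $2^L$, together with their inverses or pseudoinverses, have exact quantized tensor-train (QTT) ranks bounded independently of $L$.
We give a necessary and sufficient condition. It shows that, after a bounded dilation of the indices and a splitting of the frequencies into dyadic cosets, every such matrix comes from a cyclic reduction of bounded bandwidth.
No sparsity or conditioning is assumed.
For infinite triangular Toeplitz matrices, no dilation or splitting is needed, and the bandwidth and the ranks are polynomially equivalent.
As a consequence, we find all units of the ring of $q$-regular power series with complex or integer coefficients, which answers a question of Allouche and Shallit for these coefficient rings.
\end{abstract}

\section{Introduction}

The quantized tensor-train (QTT) format~\cite{osel2010,khor2011,osel2011} stores a vector of length $N=2^L$ as a product of $L$ matrices, each depending on one binary digit of the index:
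\[
    c_n = G_0(i_0)\,G_1(i_1)\cdots G_{L-1}(i_{L-1}), \qquad n=\sum_{j=0}^{L-1}2^j i_j .
\]
If the factors have bounded size, the storage is $\mathcal{O}(\log N)$.
For a matrix, each factor depends on one digit of the row index and one digit of the column index.
Sums and products of matrices preserve the boundedness of the sizes, but inversion in general does not.
Exact inverses of low rank are valuable when they exist, since iterative QTT solvers lose stability on very fine grids~\cite{bk2020}.

Let $P$ be the cyclic shift of order $N$ and $\mu_N$ the group of $N$-th roots of unity.
A circulant with the first column $(c_n)$ is $C=f(P)$, where $f(z)=\sum_{n<N}c_nz^n$.
We identify the symbol $f$ with a function on $\mu_N$, whose values are the eigenvalues of $C$.
The pseudoinverse $C^+$ has the symbol $f^+$, equal to $1/f$ where $f\ne0$ and to $0$ elsewhere.
The minimal sizes of the factors for the first column, called its QTT ranks, are
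\begin{equation}\label{eq:rho}
    \rho_M(f)=\rank\,[\,c_{i+Mn}\,]_{0\le i<M,\ n\ge0}, \qquad M=2^k .
\end{equation}
We write $\rho(f)$ for their maximum.
The corresponding QTT rank of the matrix $C$ lies between $\rho_M(f)$ and $2\rho_M(f)$, and the same holds for triangular Toeplitz matrices~\cite{kkt2013}.
We therefore work with $\rho$ throughout.

Vysotsky and Rakhuba~\cite{vr2022} proved that the inverse of a band circulant whose Laurent polynomial has no zeros on the unit circle has QTT ranks not exceeding the number of diagonals in the band.
Band matrices are a small part of the circulants of low QTT rank, which may be dense and have $\mathcal{O}(L)$ free parameters.
We address the general question: \emph{for which circulants are both $\rho(f)$ and $\rho(f^+)$ bounded?}

The answer is expressed through polynomials $a_j,b_j,h_j$ of bounded degree satisfying
\begin{equation}\label{eq:intro}
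    h_0=1,\qquad a_j(z)\,b_j(z)\,h_j(z)=h_{j+1}(z^2).
\end{equation}
This is a step of cyclic reduction: a band matrix is multiplied by another one, so that the even and the odd unknowns decouple.
Here the multiplier is split into two factors.
If $h_L(1)\ne0$, then
\begin{equation}\label{eq:inverse}
    \Bigl(\prod_{j<L}a_j(P^{2^j})\Bigr)^{-1}=\frac1{h_L(1)}\prod_{j<L}b_j(P^{2^j}),
\end{equation}
and both products have bounded QTT ranks.
Our main result, Theorem~\ref{thm:main}, says that there are only two ways to go beyond~\eqref{eq:inverse} and its scalar multiples.
One may multiply the indices by a bounded odd number modulo $N$, and one may use different products, subject to explicit counting restrictions, on different dyadic cosets in $\mu_N$.

Sufficiency is elementary (Section~\ref{sec:chains}).
For necessity, we show that the restrictions of $f$ and $1/f$ to the cosets of a given size lie, up to scaling and with boundedly many exceptions, on algebraic curves of bounded degree.
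A comparison of two sizes forces the relevant curves to be rational (Section~\ref{sec:curves}).
Their parametrizations are then assembled into solutions of~\eqref{eq:intro} (Section~\ref{sec:class}).
In Section~\ref{sec:toeplitz}, we classify infinite triangular Toeplitz matrices in the same way, with a polynomial bound on the degrees, and deduce the description of the units among regular power series.
Section~\ref{sec:examples} contains explicit QTT cores and examples.

All results concern exact ranks of one-level matrices.
In the necessity part of Theorem~\ref{thm:main}, the constants depend only on the rank bound, but our proof makes them very large.
Example~\ref{ex:exp} shows that at least exponential growth is unavoidable there.

\emph{Related work.}
Exact QTT inverses are known for one-dimensional Laplacians~\cite{kk2012}, and rank bounds for the inverses of band Toeplitz and band circulant matrices were proved in~\cite{otz2011} and~\cite{vr2022}.
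These are sufficient conditions.
For cyclic reduction and its connection with the Graeffe iteration, see~\cite{bgn1970,bm2009}.
Factorizations of $1/(1-z)$ into products over complementary sets of digits go back to de Bruijn~\cite{debruijn}.

The $q$-regular sequences of Allouche and Shallit~\cite{as1992} are given by matrix products over base-$q$ digits in which the factors do not depend on the position of the digit.
Their generating series form a ring, and the problem of determining its units is posed in~\cite{as1992}.
That the products in our Theorem~\ref{thm:units} are units follows from a theorem of Dumas~\cite{dumas}.
Regularity was characterized in terms of Mahler equations in~\cite{bccd} and, for Mahler series with algebraic coefficients, in terms of heights in~\cite{abs}.
A differential analogue of the problem is solved by the theorem of Harris and Sibuya~\cite{hs1985} on functions that satisfy linear differential equations together with their reciprocals.
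In the QTT setting, the factors vary with the position, and no functional equation is available.
From algebraic geometry we borrow the divisor argument behind Rosenlicht's unit theorem~\cite{rosenlicht} and the B\'ezout inequality~\cite{heintz}.

We know of no earlier classification of the circulant or triangular Toeplitz matrices considered here, nor of a published solution of the problem on units.

\section{Cyclic reduction and QTT rank bounds}\label{sec:chains}

In this section, we state the main theorem and prove its easier half.

Let $f=\sum c_nz^n$ be a polynomial or a power series, and let $M\ge1$.
The columns of the matrix in~\eqref{eq:rho} give the \emph{blocks} $\sum_{i<M}c_{i+Mn}z^i$, whose span we denote by $U_M(f)$.
Its rows give the \emph{$M$-sections} $f_{[i]}(w)=\sum_nc_{i+Mn}w^n$, so that $f(z)=\sum_{i<M}z^if_{[i]}(z^M)$.
Functions on $\mu_N$ are represented by polynomials of degree less than $N$.
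A \emph{cell of level $k$} is a set
\[
    \{z\in\mu_N: z^{2^k}=w\},\qquad w\in\mu_{N/2^k},\quad 0\le k\le L.
\]
A cell of level $k\ge1$ is the union of two cells of level $k-1$, its \emph{halves}.

\begin{lemma}\label{lm:basic}
Let $f,g$ be functions on $\mu_N$ and let $M$ divide $N$.
\begin{enumerate}
\item[(i)] $U_M(f)$ is spanned by the remainders of $f$ modulo $z^M-w$, $w\in\mu_{N/M}$.
\item[(ii)] $\rho_M(f+g)\le\rho_M(f)+\rho_M(g)$ and $\rho_M(fg)\le2\rho_M(f)\rho_M(g)$. This also holds for power series.
\item[(iii)] If $g(z)=f(z^e)$ with an odd $e\ge1$, then $\rho_M(f)\le e\rho_M(g)$.
\end{enumerate}
\end{lemma}
\begin{proof}
The remainders are obtained from the blocks by a discrete Fourier transform, which gives (i).
The number $\rho_M(f)$ is the least number of terms $p(z)\varphi(z^M)$ with $\deg p<M$ that sum to $f$.
A product of two such terms is a sum of two such terms, which gives (ii).
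For (iii), note that $c_{i+Mn}$ is the coefficient of $g$ with the index $(ei\bmod M)+M(\lfloor ei/M\rfloor+en)$ modulo $N$.
For each of the at most $e$ values of $\lfloor ei/M\rfloor$, the corresponding rows of~\eqref{eq:rho} thus form a submatrix of the matrix for $g$, up to permutations.
\end{proof}

We give the next definition in an arbitrary base $q\ge2$, as needed in Section~\ref{sec:toeplitz}.
For circulants, always $q=2$.
A nonzero polynomial is \emph{normalized} if its lowest nonzero coefficient is $1$.

\begin{definition}\label{def:chain}
A \emph{chain} of length $k\le\infty$ is a sequence $(a_j,b_j)_{0\le j<k}$ of pairs of normalized polynomials for which there are polynomials $h_j$ with
\[
    h_0=1,\qquad a_j(z)\,b_j(z)\,h_j(z)=h_{j+1}(z^q),\quad 0\le j<k.
\]
Its \emph{width} is $\sup_j\deg h_j$.
\end{definition}

By induction, a chain satisfies
\begin{equation}\label{eq:AB}
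    A_k(z)B_k(z)=h_k(z^{q^k}),\qquad\text{where}\quad A_k(z)=\prod_{j<k}a_j(z^{q^j}),\quad B_k(z)=\prod_{j<k}b_j(z^{q^j}).
\end{equation}

\begin{definition}\label{def:scheme}
A function $g:\mu_N\to\CC$ has a \emph{reduction scheme of complexity $D$} if $\mu_N$ can be partitioned into cells so that the following conditions hold.
\begin{enumerate}
\item[(a)] The partition contains at most $D$ cells of each level.
\item[(b)] Each cell $S=\{z^{2^k}=w\}$ of the partition carries a chain of length $k$ and width at most $D$ with $h_k(w)\ne0$, and a constant $c_S\in\CC$, such that $g=c_SA_k$ on $S$.
\item[(c)] For each $j$, these chains have at most $D$ distinct initial segments of length $j$.
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:main}
Let $f(P)$ be a complex circulant of order $N=2^L$.
\begin{enumerate}
\item[(i)] If $e\ge1$ is odd and $f(z^e)$ has a reduction scheme of complexity $D$, then $\rho(f)$ and $\rho(f^+)$ do not exceed $eD(D+2)$.
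\item[(ii)] For every $r\ge1$, there are an odd $e\geq1$ and a number $D$, depending only on $r$, such that $f(z^e)$ has a reduction scheme of complexity $D$ whenever $\rho(f)\le r$ and $\rho(f^+)\le r$.
\end{enumerate}
\end{theorem}

Part (ii) is proved in Section~\ref{sec:class}.
Part (i) is the case $n=\pm1$ of the next statement, in which negative powers of $f$ are understood as powers of $f^+$.

\begin{proposition}\label{prop:suff}
Under the assumptions of Theorem~\ref{thm:main}(i), $\rho(f^n)\le eD(|n|D+2)$ for all integers $n\ne0$.
\end{proposition}
\begin{proof}
Put $g(z)=f(z^e)$ and $M=2^j$.
The cells of level $j$ that are not contained in a member of the partition are tiled by members of lower levels.
By (a), these members contain fewer than $DM$ points in total, so there are fewer than $D$ such cells.

Any other cell of level $j$ lies in a member $S=\{z^{2^k}=w\}$ with $k\ge j$.
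On $S$, we have $g=c_SA_k$, and either $g^+=0$ or $g^+=B_k/(c_Sh_k(w))$.
Since $A_k/A_j$ and $B_k/B_j$ are polynomials in $z^M$, on our cell $g^n$ is a constant multiple of $A_j^{n}$ if $n>0$ and of $B_j^{|n|}$ if $n<0$.
By (c), at most $D$ such polynomials occur.
By~\eqref{eq:AB}, each has degree at most $|n|DM$, and hence at most $|n|D+1$ nonzero blocks.
Lemma~\ref{lm:basic}(i) yields $\rho_M(g^n)\le D(|n|D+1)+D$, and it remains to apply Lemma~\ref{lm:basic}(iii).
\end{proof}

We next explain how a chain is recovered from a single identity of the form~\eqref{eq:AB}.
A polynomial is \emph{$M$-primitive} if its $M$-sections have no common root.
A \emph{reduced pair of level $k$} is a pair $(A,B)$ of normalized $q^k$-primitive polynomials with $A(z)B(z)=h(z^{q^k})$ for a polynomial $h$.
Its \emph{width} is $\deg h$.

\begin{lemma}\label{lm:reduced}
Let $M=q^k$.
\begin{enumerate}
\item[(i)] Let $A$ be $M$-primitive and $G(z)=A(z)H(z^M)$ with a formal Laurent series $H$. If $G$ is a polynomial or a power series, then so is $H$. If both $A$ and $G$ are normalized $M$-primitive polynomials, then $G=A$. In particular, a reduced pair of level $k$ is determined by its first member.
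\item[(ii)] If polynomials satisfy $\widehat A(z)\widehat B(z)=\widehat h(z^M)\ne0$, then $\widehat A(z)=A(z)a(z^M)$ and $\widehat B(z)=B(z)b(z^M)$, where $a,b$ are polynomials and $(A,B)$ is a reduced pair of level $k$ with $abh=\widehat h$.
\end{enumerate}
\end{lemma}
\begin{proof}
Choose polynomials $s_i$ with $\sum s_iA_{[i]}=1$.
Since $G_{[i]}=A_{[i]}H$, we get $H=\sum s_iG_{[i]}$.
If $G$ is also primitive, then both $H$ and $1/H$ are polynomials, so $H$ is constant, and normalization gives $H=1$.
This applies to the second members of two reduced pairs with the same $A$, whose quotient is a rational function of $z^M$.

For (ii), take for $a$ and $b$ suitably scaled greatest common divisors of the sections of $\widehat A$ and of $\widehat B$.
The polynomial $AB$ is invariant under $z\mapsto\zeta z$, $\zeta\in\mu_M$, so it is a polynomial in $z^M$.
\end{proof}

Let $(A,B)$ be a reduced pair of level $k\ge1$.
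Applying (ii) at level $k-1$, we obtain a unique reduced pair $(A',B')$ of level $k-1$, the \emph{predecessor} of $(A,B)$, with
\begin{equation}\label{eq:pred}
    A(z)=A'(z)\,a(z^{q^{k-1}}),\qquad B(z)=B'(z)\,b(z^{q^{k-1}}),\qquad a(z)b(z)h'(z)=h(z^q).
\end{equation}
Here $h'$ denotes the polynomial associated with $(A',B')$, and $a,b$ are normalized.
The only reduced pair of level $0$ is $(1,1)$.
Hence a reduced pair of level $k$ determines a chain of length $k$, whose pairs $(A_j,B_j)$, $j<k$, are its successive predecessors.

\section{Algebraic curves of mutually inverse polynomials}\label{sec:curves}

This section contains the geometric part of the proof.
The degree of a closed affine algebraic set is the sum of the degrees of its irreducible components.
We use the following standard forms of the B\'ezout inequality~\cite{heintz}.
First, $\deg(X\cap Y)\le\deg X\cdot\deg Y$.
Second, the common zeros of any family of polynomials of degree at most $d\ge1$ in $n$ variables form a set of degree at most $d^n$.
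Third, the closure of the image of $X$ under a polynomial map of degree at most $d\geq1$ has degree at most $d^{\dim X}\deg X$.
The third fact follows from the first by pulling back generic hyperplanes.
These bounds do not depend on the number of equations or on the dimension of the target space, which is why our constants do not depend on $N$.

\begin{lemma}\label{lm:units}
Let $\Bbbk$ be an algebraically closed subfield of a field $\Omega$, and let $U,V\subset\Omega$ be $\Bbbk$-subspaces of dimension at most $r$.
Then the nonzero $x\in U$ with $1/x\in V$ form at most $4^r$ classes modulo $\Bbbk^*$.
\end{lemma}
\begin{proof}
Take a normal projective variety over $\Bbbk$ whose function field is generated by $U$ and $V$.
There is an effective divisor $E$ such that $\operatorname{div}x\ge-E$ for all nonzero $x\in U\cup V$.
For the elements in question, $-E\le\operatorname{div}x\le E$.
This leaves finitely many divisors, and a divisor determines $x$ up to $\Bbbk^*$.
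So there are finitely many classes.

The set $\{(x,y)\in U\times V:xy=1\}$ is therefore a finite disjoint union of hyperbolas $\{(cx,y/c):c\in\Bbbk^*\}$, one for each class.
Expanding $xy=1$ in a $\Bbbk$-basis of $\Omega$ defines this set by quadratic equations in at most $2r$ variables.
Hence it has at most $2^{2r}$ components.
\end{proof}

A pair $p,\tp$ of mutually inverse polynomials modulo $z^M-u$ can be rescaled to $cp,\tp/c$.
To remove this freedom, we pass to the product $p(x)\tp(y)$.
Let $\TT_M$ be the set of pairs $(u,\tau)$, where $u\in\CC$ and
\[
    \tau(x,y)=p(x)\tp(y),\qquad \deg p,\ \deg\tp<M,\qquad \tau(z,z)\equiv1 \pmod{z^M-u}.
\]
It is a closed subset of $\CC\times\CC^{M\times M}$, since the first condition says that the coefficient matrix of $\tau$ has rank at most one.
We write $\red_u\tau$ for the remainder of a polynomial $\tau(x,y)$ modulo $x^M-u$ and $y^M-u$.
If $(u^n,\tau)\in\TT_{nM}$, then $(u,\red_u\tau)\in\TT_M$.

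\begin{proposition}\label{prop:curves}
For all $q\ge2$ and $r\ge1$, there are a power $m$ of $q$ and an integer $\Delta$ with the following property.
Let $M$ be a power of $q$, and let $U,V$ be spaces of dimension at most $r$ consisting of polynomials of degree less than $mM$.
Then there are a set $E\subset\CC$ of at most $\Delta$ points and a closed set $Z\subset\TT_M$ of degree at most $\Delta$, all of whose components are curves with nonconstant $u$, such that
\[
    u\notin E,\quad p\in U,\quad \tp\in V,\quad p\tp\equiv1\ \ (\mathrm{mod}\ z^{mM}-u^m)
    \quad\Longrightarrow\quad \bigl(u,\red_u(p(x)\tp(y))\bigr)\in Z .
\]
The implication remains valid if $u$ and the coordinates of $p$ and $\tp$ lie in an extension field of $\CC$.
\end{proposition}
\begin{proof}
Put $\delta=3^{2r+1}$ and $m=q^\kappa$, where $2^\kappa\ge4^r\delta$.
Consider the sets
\[
    X=\{(w,p,\tp)\in\CC\times U\times V: p\tp\equiv1\ (\mathrm{mod}\ z^{mM}-w)\},\qquad
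    \widehat X=\{(u,p,\tp):(u^m,p,\tp)\in X\}.
\]
Since $\deg(p\tp)<2mM$, the remainder of $p\tp$ is affine in $w$.
Thus $X$ is given by equations of degree at most three, so that $\deg X\le\delta$ and $\deg\widehat X\le(m+2)^{2r+1}$.
Let $E$ consist of the values of $u$ on those components of $\widehat X$ on which $u$ is constant.
Let $Z$ be the closure of the image of the other components under $(u,p,\tp)\mapsto(u,\red_u(p(x)\tp(y)))$.
This map has degree at most $2m$, so we may take $\Delta=(2m(m+2))^{2r+1}$.
The implication holds by construction, also over extension fields.
It remains to show that the image of each of these components is one-dimensional.

Let $(u,p,\tp)$ be the generic point of such a component, with coordinates in an algebraically closed field $\Omega$, and put $w=u^m$.
As $X$ is the quotient of $\widehat X$ by the finite group $\mu_m$, the point $(w,p,\tp)$ is the generic point of a component $Y$ of $X$.
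Let $K\subset\Omega$ be the function field of $Y$, and let $\Bbbk$ be the algebraic closure of $\CC(w)$ in $\Omega$.
Fix $\xi\in\Bbbk$ with $\xi^M=u$.
The extension $K(\xi)/K$ is Galois, and its group $\Gamma$ is a subgroup of $\mu_{mM}$ acting by $\xi\mapsto\zeta\xi$.

\emph{The index $d$ of $\Gamma$ in $\mu_{mM}$ is at most $\delta$.}
Indeed, $v=\xi^{mM/d}$ is fixed by $\Gamma$, so it is a nonconstant rational function on $Y$ with $v^d=w$.
On a dense open subset of $Y$ where $v$ is regular, it takes all but finitely many complex values.
For generic $c\in\CC$, it therefore takes $d$ distinct values on $Y\cap\{w=c\}$, and at most one on each irreducible component of this set.
Hence $d\le\deg Y\le\delta$.

Now consider the elements $p(\zeta\xi)$, $\zeta\in\Gamma$.
They lie in the $\Bbbk$-span of the at most $r$ coordinates of $p$.
Their reciprocals $\tp(\zeta\xi)$ lie in the $\Bbbk$-span of the coordinates of $\tp$.
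By Lemma~\ref{lm:units}, they form at most $4^r$ classes modulo $\Bbbk^*$.
The group $\Gamma$ fixes $w$, so it preserves $\Bbbk\cap K(\xi)$ and permutes these classes.
The stabilizer of the class of $p(\xi)$ thus has index at most $4^r\delta\le2^\kappa$ in $\mu_{mM}$.
This index divides a power of $q$, and each prime occurs in it with exponent at most $\kappa$.
So it divides $m$, and the stabilizer contains $\mu_M$.
Consequently,
\[
    p(\zeta\xi)\,\tp(\zeta'\xi)=\frac{p(\zeta\xi)}{p(\zeta'\xi)}\in\Bbbk\qquad\text{for all }\zeta,\zeta'\in\mu_M .
\]
These are the values of $\red_u(p(x)\tp(y))$ on the grid $x^M=y^M=u$.
By interpolation, all its coefficients lie in $\Bbbk$.
They are therefore algebraic over $\CC(u)$, as required.
\end{proof}

The next lemma applies when a curve is also obtained by reduction from a much higher level.

\begin{lemma}\label{lm:rational}
Let $W\subset\TT_M$ be a closed irreducible curve of degree at most $\Delta$ with nonconstant $u$, and let $n>2^{\Delta!}\Delta^2$.
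Suppose that its function field $\KK$ is contained in $\LL(u)$, where $\LL$ is an extension of $\CC(u^n)$ of degree at most $\Delta$.
Then $\KK=\CC(t)$, where $t^d=u$ and $1\le d\le\Delta$.
Moreover, there are polynomials $\Phi$, $\Psi$ and $h\ne0$ with $\deg h\le\Delta$ such that on $W$
\begin{equation}\label{eq:param}
    \tau(x,y)=\frac{\Phi(x,t)\Psi(y,t)}{h(t)},\qquad \Phi(z,t)\Psi(z,t)\equiv h(t)\pmod{z^M-t^d}.
\end{equation}
Every point of $W$ corresponds to some $t\in\CC$ with $h(t)\ne0$.
\end{lemma}
\begin{proof}
The extension $\KK/\CC(u)$ has degree at most $\Delta$, and the genus of $\KK$ is at most $(\Delta-1)(\Delta-2)/2$.
By the Riemann--Hurwitz formula, there are at most $\Delta^2$ branch points.
Let $\LL'$ be the Galois closure of $\LL$ over $\CC(u^n)$.
The field $\LL'(u)$ is Galois over $\CC(u^n)$ and has degree at most $\Delta!$ over $\CC(u)$.
It thus has at most $2^{\Delta!}$ subfields containing $\CC(u)$.

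Each rotation $u\mapsto\zeta u$, $\zeta\in\mu_n$, extends to an automorphism of $\LL'(u)$.
This automorphism takes $\KK$ to one of those subfields and rotates the branch points.
If $\KK$ had a branch point in $\CC^*$, its images would have at least $n$ branch points altogether, contrary to the choice of $n$.
So $\KK$ defines a connected unramified covering of $\CC^*$, and every finite covering of this kind is $t\mapsto t^d$.

Let $h(t)$ be the least common denominator of the coefficients of $\tau$.
The normalization of the projective closure of $W$ is $t\mapsto(h:t^dh:h\tau)$, so $\deg h\le\Delta$.
This map is onto, and it sends $t=\infty$ and the roots of $h$ to points at infinity.
Finally, $h\tau$ is the product of a polynomial in $x$ and a polynomial in $y$ over $\CC(t)$, and hence over $\CC[t]$ by Gauss's lemma.
The congruence follows from $W\subset\TT_M$.
\end{proof}

\section{Classification of circulants}\label{sec:class}

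In this section, we prove Theorem~\ref{thm:main}(ii).
Here $q=2$, and $\mathcal{O}(1)$ denotes a quantity bounded in terms of $r$ alone.
We first describe an invertible symbol on a single level.

\begin{proposition}\label{prop:level}
For every $r\ge1$, there are an odd $e\ge1$ and an integer $D_0\ge1$ with the following property.
Let $f:\mu_N\to\CC^*$ satisfy $\rho(f),\rho(1/f)\le r$, and let $0\le j\le L$.
Then there is a list of at most $D_0$ reduced pairs $(A,B)$ of level $j$ and width at most $D_0$ such that, on all but at most $D_0$ cells of level $j$, the function $f(z^e)$ is a constant multiple of one of the listed polynomials $A$.
\end{proposition}
\begin{proof}
Take $m$ and $\Delta$ from Proposition~\ref{prop:curves}, and fix a power of two $n>2^{\Delta!}\Delta^2$.
Write $\Delta!=2^\gamma e$ with $e$ odd, and put $M=2^{j+\gamma}$.
If $nmM>N$, there are only $\mathcal{O}(1)$ cells of level $j$, and there is nothing to prove.
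Assume that $nmM\le N$.

For $u\in\mu_{N/M}$, let $p_u$ and $\tp_u$ be the remainders of $f$ and $1/f$ modulo $z^M-u$, and put $\tau_u=p_u(x)\tp_u(y)$.
Apply Proposition~\ref{prop:curves} to $U_{mM}(f)$ and $U_{mM}(1/f)$.
By Lemma~\ref{lm:basic}(i), the resulting set $Z\subset\TT_M$ contains all but at most $\Delta$ of the points $(u,\tau_u)$.
The same construction with $nM$ in place of $M$ gives a set $Z_1\subset\TT_{nM}$.
Define
\[
    Z_2=\{(u,\tau):(u^n,\tau)\in Z_1\},\qquad Z_3=\overline{\{(u,\red_u\tau):(u,\tau)\in Z_2\}} .
\]
Both sets have dimension at most one, $\deg Z_2\le n\Delta$, and $\deg Z_3\le2n^2\Delta$.
The set $Z_3$ contains all but at most $n\Delta$ of the points $(u,\tau_u)$.
By the B\'ezout inequality, $Z\cap Z_3$ has $\mathcal{O}(1)$ isolated points.
Thus, with $\mathcal{O}(1)$ exceptions, the points $(u,\tau_u)$ lie on components $W$ of $Z$ that are contained in $Z_3$.

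Such a curve $W$ is dominated by a component of $Z_2$.
The function field of that component is $\LL(u)$, where $\LL$ is the function field of a component of $Z_1$, so that $[\LL:\CC(u^n)]\le\Delta$.
Lemma~\ref{lm:rational} now provides a parametrization~\eqref{eq:param} of $W$.
Substituting $t^{\Delta!/d}$ for $t$, we may assume that $u=t^{\Delta!}$ and $\deg h\le\Delta\cdot\Delta!$.
For each $W$ and each $\omega\in\mu_{\Delta!}$, put
\[
    \widehat A(z)=\Phi(z^e,\omega z^{2^j}),\qquad \widehat B(z)=\Psi(z^e,\omega z^{2^j}).
\]
Since $(z^e)^M=(\omega z^{2^j})^{\Delta!}$, the congruence in~\eqref{eq:param} becomes the identity $\widehat A(z)\widehat B(z)=h(\omega z^{2^j})$.

Consider a cell $\{z^{2^j}=v\}$ and put $u=v^{\Delta!}\in\mu_{N/M}$.
The map $v\mapsto u$ is $2^\gamma$-to-one.
So for all but $\mathcal{O}(1)$ cells, the point $(u,\tau_u)$ lies on one of the curves $W$.
It then corresponds to a parameter $t=\omega v$ with $\omega\in\mu_{\Delta!}$, and $p_u(x)=c\,\Phi(x,\omega v)$ for a constant $c$.
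On the cell, we have $(z^e)^M=u$, and therefore
\[
    f(z^e)=p_u(z^e)=c\,\widehat A(z).
\]
Finally, pass to reduced pairs by Lemma~\ref{lm:reduced}(ii).
The factor removed from $\widehat A$ is constant on each cell of level~$j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\chi=ff^+$, which is the indicator of the support of $f$, and put
\[
    f_1=f+1-\chi,\qquad f_2=1+\chi .
\]
Then $f=\chi f_1$, $1/f_1=f^++1-\chi$ and $1/f_2=1-\chi/2$.
By Lemma~\ref{lm:basic}(ii), the functions $f_1^{\pm1}$ and $f_2^{\pm1}$ have ranks at most $2r^2+r+1$.
Take $e$ and $D_0$ from Proposition~\ref{prop:level} for this bound, and put $g_i(z)=f_i(z^e)$.

\emph{Step 1: $\chi(z^e)$ is constant on all but $\mathcal{O}(1)$ cells of each level.}
Let $M=2^j$, and let $\zeta$ generate $\mu_M$.
Suppose that $g_2$ is a multiple of a polynomial $A$ from its list on more than $3D_0$ cells of level $j$.
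On these cells, $A(\zeta z)/A(z)\in\{1/2,1,2\}$.
One value $\lambda$ is taken at more than $D_0M\ge\deg A$ points, so $A(\zeta z)=\lambda A(z)$ identically.
Then $\lambda^M=1$, whence $\lambda=1$ and $A$ is constant on every cell.
Thus $g_2$ is nonconstant on at most $D_0+3D_0^2$ cells of level $j$.

\emph{Step 2: the lists for $g_1$ are compatible.}
We say that $g_1$ \emph{follows} a reduced pair $(A,B)$ of level $j$ on the cell $\{z^{2^j}=w\}$ if $h(w)\ne0$ and $g_1$ is a constant multiple of $A$ there.
A listed pair is \emph{frequent} if $g_1$ follows it on at least $3D_0^2$ cells.
We claim that the predecessor $(A',B')$ of a frequent pair of level $j\ge1$ is listed and frequent.

By~\eqref{eq:pred}, the predecessor has width at most $2D_0$, and $g_1$ follows it on both halves of every cell on which it follows $(A,B)$.
This gives at least $6D_0^2$ cells of level $j-1$.
On at least $6D_0-1>4D_0$ of them, $g_1$ is also a multiple of one and the same listed polynomial $A''$.
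For these cells, the remainders of $A'$ and $A''$ are proportional.
In terms of $2^{j-1}$-sections, every polynomial
\[
    A'_{[i]}(w)A''_{[l]}(w)-A'_{[l]}(w)A''_{[i]}(w)
\]
thus has more than $4D_0$ roots.
Its degree is at most $4D_0$, so it vanishes identically.
Hence $A'/A''$ is a rational function of $z^{2^{j-1}}$, and the two pairs coincide by Lemma~\ref{lm:reduced}(i).
This proves the claim.

\emph{Step 3: the partition.}
Call a cell \emph{good} if $g_1$ follows a frequent pair on it and $\chi(z^e)$ is constant on it.
By Step~2, the halves of a good cell are good.
Each level has $\mathcal{O}(1)$ bad cells.
Indeed, there are at most $D_0$ exceptions in Proposition~\ref{prop:level}, at most $D_0^2$ roots of the listed polynomials $h$, at most $3D_0^3$ cells on which an infrequent listed pair is followed, and the $\mathcal{O}(1)$ cells from Step~1.

Partition $\mu_N$ into the maximal good cells and the remaining single points.
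Every member other than $\mu_N$ itself is a half of a bad cell, which gives condition (a) of Definition~\ref{def:scheme}.
To a single point, attach the empty chain.
To a good cell, attach the chain of a frequent pair followed on it.
By Step~2, every initial segment of length $j$ of such a chain is the chain of a listed pair of level $j$.
So the widths are at most $D_0$, and there are at most $D_0$ initial segments of each length.
Since $f(z^e)=\chi(z^e)g_1(z)$, conditions (b) and (c) follow.
\end{proof}

Combining the theorem with Proposition~\ref{prop:suff}, we see that the ranks of the powers obey a linear bound, as they do for band matrices.

\begin{corollary}\label{cor:powers}
If a circulant $C$ of order $2^L$ and its inverse have QTT ranks at most $r$, then for every integer $n\ne0$ the QTT ranks of $C^n$ are at most $c(r)|n|$, where $c(r)$ depends only on $r$.
\end{corollary}

\section{Triangular Toeplitz matrices and regular power series}\label{sec:toeplitz}

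In this section, the base $q\ge2$ is arbitrary, and $\rho(F)=\sup_k\rho_{q^k}(F)$ for $F\in\CC[[z]]$.

\subsection{Inversion of triangular Toeplitz matrices}

A series $F$ with $F(0)\neq0$ defines an infinite lower triangular Toeplitz matrix, whose inverse is defined by $1/F$.
For $q=2$, finiteness of $\rho(F)$ means that the leading submatrices of order $2^L$ have QTT ranks bounded independently of $L$.

\begin{theorem}\label{thm:series}
Let $F\in\CC[[z]]$, $F(0)=1$, and $r=\max\{\rho(F),\rho(1/F)\}$.
Then $r<\infty$ if and only if there is an infinite chain of finite width with $a_j(0)=b_j(0)=1$ such that
\[
    F(z)=\prod_{j\ge0}a_j(z^{q^j}).
\]
For any such chain of width $D$, we have $1/F(z)=\prod_{j\ge0}b_j(z^{q^j})$ and $r\le D+1$.
The chain can be chosen with $D$ bounded in terms of $q$ and $r$, and with $D\le2^{23}r^{14}$ if $q=2$.
\end{theorem}
\begin{proof}
Given a chain, the formula for $1/F$ follows by letting $k\to\infty$ in~\eqref{eq:AB}.
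We have
\begin{equation}\label{eq:FAH}
    F(z)=A_k(z)H_k(z^{q^k})
\end{equation}
with a power series $H_k$.
So every $q^k$-section of $F$ is $H_k$ times a polynomial of degree at most $D$, and $\rho(F)\le D+1$.
The same applies to $1/F$.

Conversely, let $r<\infty$.
For a power $M$ of $q$, use the $M$-sections of $F$ to define
\[
    p_M(x)=\sum_{i<M}x^iF_{[i]}(z^M)\in U_M(F)\otimes\CC((z)).
\]
Define $\tp_M$ in the same way from $1/F$, and put $\tau_M=p_M(x)\tp_M(y)$ and $u=z^M$.
We have $p_M(\zeta z)=F(\zeta z)$ for $\zeta\in\mu_M$.
Hence $p_M\tp_M\equiv1$ modulo $x^M-u$, and $\tau_M=\red_u\tau_{nM}$ for every power $n$ of $q$.

Apply Proposition~\ref{prop:curves} to $U_{mM}(F)$ and $U_{mM}(1/F)$ over the field $\CC((z))$.
Since $u$ is transcendental over $\CC$, the point $(u,\tau_M)$ is the generic point of a curve in $\TT_M$ of degree at most $\Delta$.
Its function field $\KK_M$ is generated by $u$ and the coefficients of $\tau_M$.
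Thus $\KK_M\subset\KK_{nM}(u)$, and Lemma~\ref{lm:rational} applies with $\LL=\KK_{nM}$ for large $n$.
As $\KK_M\subset\CC((u))$, we must have $d=1$.
By~\eqref{eq:param}, $p_M(x)=\Phi(x,u)H(u)$ for some Laurent series $H$.

Set $x=z$ and apply Lemma~\ref{lm:reduced}(ii).
For each $M=q^k$, we obtain a reduced pair $(A_k,B_k)$ of level $k$ and width at most $\Delta$ that satisfies~\eqref{eq:FAH} with a Laurent series $H_k$.
By Lemma~\ref{lm:reduced}(i), $H_k$ is a power series, so $A_k(0)=H_k(0)=1$.
The same argument for $1/F$ gives $B_k(0)=1$.
That lemma also shows that only one reduced pair of level $k$ satisfies~\eqref{eq:FAH}.
Hence $(A_{k-1},B_{k-1})$ is the predecessor of $(A_k,B_k)$, and the pairs define an infinite chain of width at most $\Delta$.
The product formula follows from $F\equiv A_k$ modulo $z^{q^k}$.
The polynomial bound on the width of this chain for $q=2$ is proved in Appendix~\ref{app:toeplitz}.
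\end{proof}

\subsection{Units of the ring of regular power series}

A power series is \emph{$q$-regular} if its $q^k$-sections, for all $k$ together, span a finite-dimensional space.
Such series form a ring, and $q$-regularity is equivalent to $q^n$-regularity for any $n\ge1$~\cite{as1992}.

\begin{theorem}\label{thm:units}
A series $F\in\CC[[z]]$ is a unit of the ring of $q$-regular power series if and only if
\[
    F(z)=c\prod_{j\ge0}R(z^{Q^j}),
\]
where $c\ne0$, $Q=q^n$ for some $n\ge1$, and $R$ is a rational function with $R(0)=1$ whose zeros and poles in $\CC$ are roots of unity of order not coprime to $q$.
\end{theorem}
\begin{proof}
For sufficiency, we use the following case of~\cite[Th\'eor\`eme~30]{dumas}, see also~\cite[Proposition~2]{bccd}.
If a power series satisfies $s_0(z)F(z)=s_1(z)F(z^Q)$ with nonzero polynomials $s_0,s_1$, and all zeros of $s_0$ are roots of unity of order not coprime to $Q$, then it is $Q$-regular.
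This applies to the product and to its reciprocal.

For necessity, assume $F(0)=1$ and take the chain from Theorem~\ref{thm:series}.
In~\eqref{eq:FAH}, we have $H_k(z)=\prod_{j\ge0}a_{k+j}(z^{q^j})$.
Thus $H_k(\zeta z)/H_k(z)$ is rational for every $\zeta\in\bigcup_l\mu_{q^l}$.
The zeroth $q^k$-section of $F$ is $H_k$ times a nonzero polynomial, so by regularity the series $H_k$ are linearly dependent over $\CC(z)$.
Take a nontrivial relation $\sum_iS_iH_{k_i}=0$ with the least number of terms, which is at least two.
Substituting $\zeta z$ for $z$ gives a relation between the same series, which by minimality is proportional to the first one.
So the Laurent series $S_1H_{k_1}/(S_2H_{k_2})$ is invariant under infinitely many rotations, and hence is constant.
It follows that $H_k/H_{k+n}$ is rational for some $k\ge0$ and $n\ge1$.
Put $Q=q^n$.
Since $H_k(z)/H_{k+n}(z^Q)$ is a polynomial, $H_k(z)/H_k(z^Q)$ is rational.
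By~\eqref{eq:FAH}, so is $R(z)=F(z)/F(z^Q)$.

We locate the zeros and poles by a common denominator argument, as in~\cite{bccd}.
Put
\[
    R_J(z)=\frac{F(z)}{F(z^{Q^J})},\qquad \delta_J(\alpha)=\ord_\alpha R_J=\sum_{j<J}\delta_1(\alpha^{Q^j}),\quad\alpha\in\CC^*.
\]
The $Q^J$-sections of $F$ are $F$ times the $Q^J$-sections of $R_J$.
The latter are rational functions that lie in one finite-dimensional space for all $J$, so they have a common denominator.
The same holds for $1/F$.
Hence there is a polynomial $s\ne0$ such that $s(z^{Q^J})R_J(z)^{\pm1}$ are polynomials for all $J$, and so
\begin{equation}\label{eq:delta}
    |\delta_J(\alpha)|\le\ord_{\alpha^{Q^J}}s .
\end{equation}

If $\alpha$ is not a root of unity, the right-hand side vanishes for large $J$.
Then $\delta_1(\alpha)=\delta_{J+1}(\alpha)-\delta_J(\alpha^Q)=0$.
Thus all zeros and poles of every $R_J$ are roots of unity.
The roots of unity of order coprime to $q$ are the periodic points of $\alpha\mapsto\alpha^Q$ in $\CC^*$.
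Let $J$ be a common multiple of the lengths of the finitely many cycles that meet the support of $\delta_1$.
On these cycles, $\delta_{lJ}=l\delta_J$ for all $l\ge1$, so~\eqref{eq:delta} forces $\delta_J=0$.
On the other cycles, $\delta_J=0$ trivially.
Therefore $Q^J$ and $R_J$ have the required properties, and the product formula follows by iterating $F(z)=R_J(z)F(z^{Q^J})$.
\end{proof}

\begin{corollary}
The units of the ring of $q$-regular series in $\mathbb{Z}[[z]]$ are the series $\pm\prod_{j\ge0}R(z^{q^{nj}})$, where $n\ge1$ and $R$ is a finite product of integer powers of cyclotomic polynomials whose indices are not coprime to $q$.
\end{corollary}
\begin{proof}
Regularity over $\mathbb{Z}$ means that the sections generate a finitely generated group.
For integer series, this is equivalent to regularity over $\CC$, since a member of a finite-dimensional space of series is determined by a fixed finite set of its coefficients.
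For a unit, $c=\pm1$ and $R=F(z)/F(z^Q)$ has rational coefficients, so $R$ has the stated form.
Conversely, the cyclotomic polynomials in question have constant term $1$, so the product and its reciprocal have integer coefficients.
\end{proof}

\section{Explicit QTT representation and examples}\label{sec:examples}

In this section, we return to circulants and $q=2$.
The QTT cores of the inverse~\eqref{eq:inverse} can be read off from the coefficients of the chain.
They are the two-scale matrices familiar from subdivision schemes.

\begin{proposition}\label{prop:cores}
Consider a chain of length $L$ and width at most $D$ with $h_L(1)\ne0$.
For $i\in\{0,1\}$, let $G_j(i)$ be the matrix whose entry $(s,s')$, $0\le s,s'\le D$, is the coefficient of $z^{2s'+i-s}$ in $b_j$.
Then for $n=\sum_j2^ji_j$,
\[
    \bigl(A_L(P)^{-1}\bigr)_{n,0}=\frac1{h_L(1)}\,(1,0,\dots,0)\,G_0(i_0)\cdots G_{L-1}(i_{L-1})\,(1,\dots,1)^\top .
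\]
\end{proposition}
\begin{proof}
By~\eqref{eq:AB}, the $2^j$-sections of $B_j$ have degree at most $D$.
If $\varphi$ is the section with the index $l<2^j$, then the $2^{j+1}$-section of $B_{j+1}$ with the index $l+2^ji$ is the $i$-th $2$-section of $b_j\varphi$.
On rows of coefficients, this operation is multiplication by $G_j(i)$.
Finally, reducing $B_L$ modulo $z^N-1$ evaluates its $N$-sections at $1$.
\end{proof}

\begin{example}[band circulants]
Let $g$ be a polynomial with $g(0)=1$.
Put $a_0=g$, $b_0(z)=g(-z)$, and $a_j=1$, $b_j(z)=h_j(-z)$ for $j\ge1$.
This is the classical cyclic reduction.
Its width is $\deg g$, and $h_L(1)=\prod_{\zeta\in\mu_N}g(\zeta)=\det g(P)$.
So Proposition~\ref{prop:cores} applies whenever $g(P)$ is invertible, whatever the location and the multiplicities of the roots.
A shift $P^n$ with the binary digits $n_j$ is given by the chain with $a_j=z^{n_j}$ and $h_1=h_2=\dots=z$.
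Termwise products of chains are chains, so this covers all matrices of~\cite{vr2022} that are invertible band circulants, up to scalar factors.
\end{example}

\begin{example}[sets of digits]
Let $J\subset\{0,\dots,L-1\}$ and $\lambda^N\ne1$.
A chain with $h_j=1-\lambda^{2^j}z$ for $j\ge1$ gives
\[
    \Bigl(\prod_{j\in J}\bigl(I+(\lambda P)^{2^j}\bigr)\Bigr)^{-1}
    =\frac{I-\lambda P}{1-\lambda^N}\prod_{j<L,\ j\notin J}\bigl(I+(\lambda P)^{2^j}\bigr).
\]
For $\lambda\neq0$, the width is one, although the matrix being inverted has $2^{|J|}$ nonzero diagonals.
\end{example}

\begin{example}[dilation]
If $3a\equiv1\pmod N$ and $\lambda^N\ne1$, then the symbol of $I-\lambda P^a$ satisfies $f(z^3)=1-\lambda z$.
Theorem~\ref{thm:main}(i) applies with $e=3$.
\end{example}

\begin{example}[the complexity can be exponential in the rank]\label{ex:exp}
Fix distinct $\lambda_1,\dots,\lambda_s\in(0,1)$ and let $L\geq 2^s$.
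Put $f(1)=1$, and on the cell $\{z^{2^k}=-1\}$, $0\le k<L$, put
\[
    f(z)=\prod_{i\in I_k}(1-\lambda_iz),\qquad I_k\subset\{1,\dots,s\}.
\]
Choose the sets $I_k$ so that the $2^s$ largest cells receive all the different subsets.
On any cell $\{z^M=w\}$ with $w\ne1$, the function $f$ is a polynomial of degree at most $s$.
By partial fractions, $1/f$ is there a linear combination of $1$ and the polynomials $\sum_{l<M}(\lambda_iz)^l$.
Lemma~\ref{lm:basic}(i) gives $\rho(f),\rho(1/f)\le s+2$.

Suppose that $g(z)=f(z^e)$ has a scheme of complexity $D$, with $e$ and $D$ independent of $L$.
Outside at most $D$ points, $g(-z)/g(z)$ coincides with one of at most $D$ functions $a_0(-z)/a_0(z)$, where $\deg a_0\le2D$.
For large $L$, each of the $2^s$ distinct rational functions $\prod_{i\in I}(1+\lambda_iz^e)/(1-\lambda_iz^e)$ agrees with one of these at so many points that the two are equal.
Hence the constant in Theorem~\ref{thm:main}(ii) must satisfy $D\ge2^{r-2}$.
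\end{example}

\begin{thebibliography}{99}
\bibitem{abs} B.~Adamczewski, J.~Bell, and D.~Smertnig. A height gap theorem for coefficients of Mahler functions. arXiv:2003.03429.
\bibitem{as1992} J.-P.~Allouche and J.~Shallit. The ring of $k$-regular sequences. \emph{Theoret. Comput. Sci.}, 98:163--197, 1992.
\bibitem{bk2020} M.~Bachmayr and V.~Kazeev. Stability of low-rank tensor representations and structured multilevel preconditioning for elliptic PDEs. \emph{Found. Comput. Math.}, 20, 2020.
\bibitem{bccd} J.~Bell, F.~Chyzak, M.~Coons, and P.~Dumas. Becker's conjecture on Mahler functions. \emph{Trans. Amer. Math. Soc.}, 372, 2019. Numbering as in arXiv:1802.08653.
\bibitem{bm2009} D.~Bini and B.~Meini. The cyclic reduction algorithm: from Poisson equation to stochastic processes and beyond. \emph{Numer. Algorithms}, 51, 2009.
\bibitem{debruijn} N.~G.~de Bruijn. On number systems. \emph{Nieuw Arch. Wisk.} (3), 4, 1956.
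\bibitem{bgn1970} B.~Buzbee, G.~Golub, and C.~Nielson. On direct methods for solving Poisson's equations. \emph{SIAM J. Numer. Anal.}, 7, 1970.
\bibitem{dumas} P.~Dumas. \emph{R\'ecurrences mahl\'eriennes, suites automatiques, \'etudes asymptotiques}. Th\`ese, Universit\'e Bordeaux~I, 1993.
\bibitem{hs1985} W.~Harris and Y.~Sibuya. The reciprocals of solutions of linear ordinary differential equations. \emph{Adv. Math.}, 58, 1985.
\bibitem{heintz} J.~Heintz. Definability and fast quantifier elimination in algebraically closed fields. \emph{Theoret. Comput. Sci.}, 24, 1983.
\bibitem{kk2012} V.~Kazeev and B.~Khoromskij. Low-rank explicit QTT representation of the Laplace operator and its inverse. \emph{SIAM J. Matrix Anal. Appl.}, 33, 2012.
\bibitem{kkt2013} V.~Kazeev, B.~Khoromskij, and E.~Tyrtyshnikov. Multilevel Toeplitz matrices generated by tensor-structured vectors and convolution with logarithmic complexity. \emph{SIAM J. Sci. Comput.}, 35, 2013.
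\bibitem{khor2011} B.~Khoromskij. $O(d\log N)$-quantics approximation of $N$-$d$ tensors in high-dimensional numerical modeling. \emph{Constr. Approx.}, 34, 2011.
\bibitem{osel2010} I.~Oseledets. Approximation of $2^d\times2^d$ matrices using tensor decomposition. \emph{SIAM J. Matrix Anal. Appl.}, 31, 2010.
\bibitem{osel2011} I.~Oseledets. Tensor-train decomposition. \emph{SIAM J. Sci. Comput.}, 33, 2011.
\bibitem{otz2011} I.~Oseledets, E.~Tyrtyshnikov, and N.~Zamarashkin. Tensor-train ranks for matrices and their inverses. \emph{Comput. Methods Appl. Math.}, 11, 2011.
\bibitem{rosenlicht} M.~Rosenlicht. Some rationality questions on algebraic groups. \emph{Ann. Mat. Pura Appl.}, 43, 1957.
\bibitem{vr2022} L.~Vysotsky and M.~Rakhuba. Tensor rank bounds and explicit QTT representations for the inverses of circulant matrices. arXiv:2205.04335, 2022.
\end{thebibliography}

\appendix

\section{Proofs of Section~\ref{sec:toeplitz}}\label{app:toeplitz}

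\begin{lemma}\label{lm:exp}
Suppose that the coefficients of a series $G$ equal $\sum_\alpha p_\alpha(n)\alpha^n$ for all large $n$, where $\alpha$ runs over a finite subset of $\CC^*$ and the $p_\alpha$ are nonzero polynomials.
Then, for all $T\geq1$, $w\in\CC^*$ and $l\ge0$, the space $U_T(G)$ contains the polynomial with the coefficients
\[
    \sum_{\alpha^T=w}p_\alpha^{(l)}(i)\,\alpha^i,\qquad 0\le i<T.
\]
For large $T$, we have $\rho_T(G)\ge\sum_w\bigl(1+\max_{\alpha^T=w}\deg p_\alpha\bigr)$, where $w$ runs over the distinct values of $\alpha^T$.
\end{lemma}
\begin{proof}
Expand $p_\alpha(i+Tn)$ by Taylor's formula.
The first claim follows because the sequences $n^lw^n$ are linearly independent on every tail.
For large $T$, the functions $i^l\alpha^i$ with $l\le\deg p_\alpha$ are linearly independent on $0\le i<T$.
This gives the second claim.
\end{proof}

\begin{proof}[Proof of the bound $D\le2^{23}r^{14}$ in Theorem~\ref{thm:series}]
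Let $q=2$, $M=2^k$ and $s=8r^2$.
Let $(A_k,B_k)$ be the reduced pair satisfying~\eqref{eq:FAH}, and write $A_k(z)=\prod_{\alpha\in\CC^*}(1-\alpha z)^{\nu(\alpha)}$.
By primitivity, neither $A_k$ nor $B_k$ vanishes on a whole coset of $\mu_M$.
So the minimum of $\nu$ on every coset is zero, and
\begin{equation}\label{eq:width}
    \deg h_k=\sum_{w\in\CC^*}\ \max_{\alpha^M=w}\nu(\alpha).
\end{equation}
We bound the size and the number of the nonzero terms.
Besides Lemma~\ref{lm:basic}(ii), we use that $\rho$ is submultiplicative under termwise multiplication of coefficients.
A geometric sequence has $\rho=1$, while the sequence $n$ and the indicator of $M\nmid n$ have $\rho\le2$.

\emph{Size of the terms.}
Given $\alpha$, choose $\zeta\in\mu_M$ with $\nu(\alpha/\zeta)=0$.
The rational function $F(\zeta z)/F(z)=A_k(\zeta z)/A_k(z)$ has $\rho\le2r^2$ and a pole of order $\nu(\alpha)$ at $1/\alpha$.
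By Lemma~\ref{lm:exp}, $\nu(\alpha)\le s$.

\emph{Passage to roots of unity.}
In the series $-zF'(z)/F(z)$, replace by zero all coefficients whose index is divisible by $M$.
The resulting series $G$ has $\rho(G)\le s$, and its coefficients are
\[
    \sum_\alpha\varepsilon(\alpha)\alpha^n,\qquad\text{where}\quad
    \varepsilon(\alpha)=\nu(\alpha)-\frac1M\sum_{\zeta\in\mu_M}\nu(\zeta\alpha)\in\mathbb{Q}.
\]
The support $\Sigma$ of $\varepsilon$ is finite, and the nonzero terms of~\eqref{eq:width} correspond to the values $\alpha^M$, $\alpha\in\Sigma$.
By Lemma~\ref{lm:exp} with a large power of two, $\Sigma$ meets at most $s$ cosets of the group $\mu_{2^\infty}=\bigcup_l\mu_{2^l}$.

Fix one of these cosets, $\beta\mu_{2^\infty}$, and a power of two $T$ with $sM<T\le2sM$.
For $w=\eta^T$, where $\eta\in\mu_{2^\infty}$ and $\beta\eta\in\Sigma$, put
\[
    c_w(i)=\sum_{\theta^T=w}\varepsilon(\beta\theta)\,\theta^i,\qquad i\in\mathbb{Z}.
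\]
By Lemma~\ref{lm:exp} and a scaling of the columns, the matrix $[c_w(i)]_{w,\ 0\le i<T}$ has rank at most $s$.
For odd $a$, let $\phi_a$ be the automorphism of $\mathbb{Q}(\mu_{2^\infty})$ that raises the elements of $\mu_{2^\infty}$ to the power $a$.
Since $\varepsilon$ takes rational values,
\begin{equation}\label{eq:galois}
    \phi_a(c_w(i))=c_w(ai),\qquad c_w(i+T)=w\,c_w(i).
\end{equation}
Each row of the matrix is nonzero by the invertibility of the discrete Fourier transform.
It vanishes at the multiples of $M$, because $\varepsilon$ sums to zero on the cosets of $\mu_M$.
By~\eqref{eq:galois}, each row is therefore nonzero in some column $i=2^t<M$.
These columns are spanned by at most $s$ of them, so each row is nonzero in one of at most $s$ fixed columns of this form.

\emph{A column $i=2^t<M$ has at most $s^2(s+1)$ nonzero entries.}
Otherwise, by the pigeonhole principle, there are rows $w_0,\dots,w_s$ with $c_{w_l}(2^t)\ne0$ and
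\[
    w_l=w_0\exp(2\pi\sqrt{-1}\,x_l),\qquad 0=x_0<x_1<\dots<x_s<\frac1{s(s+1)}.
\]
Consider the minor in these rows and in the columns $2^t(2j+1)<T$, $j=0,\dots,s$.
It vanishes, while all its entries are nonzero by~\eqref{eq:galois}.
Apply $\phi_a$ with $a=1+nT/2^t$, $n\ge0$.
By~\eqref{eq:galois}, this multiplies the entry $(l,j)$ by $w_l^{n(2j+1)}$.
Expanding the determinant over the permutations $\sigma$ of $\{0,\dots,s\}$, we obtain
\[
    \sum_\sigma d_\sigma\lambda_\sigma^{\,n}=0\quad\text{for all }n\ge0,\qquad\text{where}\quad
    d_\sigma\ne0,\quad\lambda_\sigma=\prod_lw_l^{2\sigma(l)+1}.
\]
Up to a factor independent of $\sigma$, the number $\lambda_\sigma$ equals $\exp\bigl(2\pi\sqrt{-1}\sum_l2\sigma(l)x_l\bigr)$.
The sum in the exponent lies in $[0,1)$, and by the rearrangement inequality it is maximal only for the identity permutation.
So $\lambda_{\mathrm{id}}$ differs from all other $\lambda_\sigma$.
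This contradicts the linear independence of distinct geometric sequences.

Summing over the at most $s$ columns and the at most $s$ cosets, we find that $\alpha^T$ takes at most $s^4(s+1)$ values on $\Sigma$.
Each of them comes from at most $T/M\le2s$ values of $\alpha^M$.
By~\eqref{eq:width},
\[
    \deg h_k\le s\cdot2s\cdot s^4(s+1)\le4s^7=2^{23}r^{14}. \qedhere
\]
\end{proof}

\end{document}
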